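# Sequential Quasi-Monte Carlo at High Frequency: One-Dimensional Particle Clouds and the Exponent $d/(2d-2)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SQMC algorithm of Gerber and Chopin (2015) sorts its $N$ particles along the Hilbert curve and resamples them at every step. We ask what becomes of the particles when a diffusion in dimension $d\ge2$ is filtered over a fixed time interval, cut into a large number $T$ of steps. They condense: on an explicit range of scales, the cloud has correlation dimension one, whatever $d$ is. We determine its correlation integral at all scales, and the mean square error of the filter, both up to constant factors. For observations in white noise and $N^{2/d}\ll T\ll N^2$, the error is of order $(T/N^2)^{d/(2d-2)}$. For point process observations and $d\ge3$, it saturates at order $N^{-d/(2d-2)}$ once $T\ge N$. These rates are slower than the Monte Carlo rate, but for $d\ge 3$ they are faster than the sum of the optimal one-step resampling bounds.

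Key-words: Correlation dimension; Hilbert curve; Particle filtering; Randomized quasi-Monte Carlo; Stratified resampling; Weakly informative observations

## 1 Introduction

Sequential quasi-Monte Carlo (SQMC) is a particle filter driven by low-discrepancy point sets. Gerber and Chopin (2015) showed that, for a fixed number $T$ of steps, its particles become evenly spread with respect to the filtering distribution as $N\to\infty$. They also showed that scrambled nets give a variance $o(N^{-1})$.

Often, however, $T$ is chosen by the user. Neural spikes, for instance, are counted in bins whose width can be made as small as one likes. Narrow bins make the weights almost equal, so one might expect the extra resampling steps to do no harm.

In this work we describe the particle cloud, and the error that it produces, when $T$ and $N$ are both large. Frequent resampling along the Hilbert curve destroys the even spread of the particles, and the structure that replaces it limits the effect of further resampling. The exponent $d/(2d-2)$ results from this feedback.

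### 1.1 Introduction to SQMC

Consider a Markov chain on $\mathcal X=[0,1)^d$, written as $x_0=\Gamma_0(v_0)\sim m_0$ and $x_t=\Gamma(x_{t-1},v_t)$, with the $v_t$ independent and uniform on $[0,1)^d$. Given positive weight functions $G_t$, with $G_0=1$, the likelihood and the filter are
$$Z_t=\mathbb E\prod_{s\le t}G_s(x_s),\qquad \mathbb Q_t(\varphi)=Z_t^{-1}\,\mathbb E\Big[\varphi(x_t)\prod_{s\le t}G_s(x_s)\Big].$$
Let $h$ be the pseudo-inverse of the Hilbert curve, and write $x\preceq y$ when $h(x)\le h(y)$.

**Algorithm 1 (SQMC).** Generate a point set $v_0^{1:N}$, and set $x_0^n=\Gamma_0(v_0^n)$, $W_0^n=1/N$. Then, for $t=0,\dots,T-1$:

- (a) Relabel the particles so that $x_t^1\preceq\dots\preceq x_t^N$, and set $F_t^n=N\sum_{i\le n}W_t^i$.
- (b) Generate a point set $(u^k,v^k)_{k=1}^N$ in $[0,1)\times[0,1)^d$, labelled so that $u^1\le\dots\le u^N$.
- (c) Set $\tilde x_t^k=x_t^n$, where $F_t^{n-1}<Nu^k\le F_t^n$.
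- (d) Set $x_{t+1}^k=\Gamma(\tilde x_t^k,v^k)$, and compute normalised weights $W_{t+1}^k\propto G_{t+1}(x_{t+1}^k)$.

The estimates are $\widehat{\mathbb Q}_t^N(\varphi)=\sum_nW_t^n\varphi(x_t^n)$ and $Z_t^N=\prod_{s\le t}N^{-1}\sum_nG_s(x_s^n)$.

### 1.2 A note on weakly informative observations

The following argument is a heuristic, and the proofs do not use it.

Suppose that $NW_t^n=1+O(1/T)$ and $T\ge N$. Sorting places similar weights side by side, so $F_t^n-n$ is of order $N/T$. Over the whole interval, each particle is therefore overwritten by a neighbour about $N$ times.

The curve enters and leaves a dyadic cube only once. The mass of an occupied cube thus receives noise of variance $\varepsilon\approx1/N$ per unit time, *whatever the size of the cube*. For a cube of side $r$, diffusion repairs this in time $r^2$, so the mass fluctuates by about $\sqrt\varepsilon\,r$.

This exceeds the nominal mass $r^d$ when $r<\ell:=\varepsilon^{1/(2d-2)}$. Below that scale, most cubes should be empty, and the others should carry mass $\sqrt\varepsilon\,r$. The filter should then behave like a sample of $\ell^{-d}$ clumps, with mean square error $\ell^d$.

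### 1.3 Background, plan and notations

SQMC extends the array-RQMC algorithm of L'Ecuyer et al. (2008). Gerber et al. (2019) bounded the variance of one Hilbert-ordered stratified resampling step. Li et al. (2022) improved their bound to $O(N^{-1-2/d})$, the rate that He and Owen (2016) found for sampling along the curve, and showed that no ordering does better in the worst case. Adding up these one-step bounds gives $TN^{-1-2/d}$. For $d\ge3$ we improve on this as soon as $T\gg N^{2/d}$, and we show that the new rate is exact.

Other results on SQMC and array-RQMC concern a fixed number of steps (Li et al., 2022; Du et al., 2026) or a long horizon with a fixed step (Gerber, 2025). Chopin and Gerber (2017) apply SQMC to diffusions, with a focus on dimension reduction.

The closest earlier work is that of Chopin et al. (2022), who let $T\to\infty$ with $N$ fixed. For an order based on the weights, their Proposition 9 shows that stratified resampling tends to a process in which neighbours overwrite each other, at rates given by cumulative sums. This is the starting point of Section 1.2. The effect of the time step on the error has been determined for branching filters by Crisan (2003), and for an example with multinomial resampling by Zhu et al. (2026). Those schemes involve no spatial sort.

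Section 2 states our assumptions. Section 3 gives the results, whose proofs are deferred to the Appendix. Section 4 applies them to two observation models, and Section 5 concludes.

We identify $\mathcal X$ with the torus, with Euclidean distance $|x-y|$ and Lebesgue measure $\lambda$. We write $\|f\|=\|f\|_\infty+\operatorname{Lip}(f)$ and $\operatorname{osc}f=\sup f-\inf f$. The positive constants $c,C$ may change from line to line, and depend only on $d$ and on the constant $L$ introduced below. The notation $a\asymp b$ means $cb\le a\le Cb$. Points with a dyadic coordinate are discarded throughout, as the particles almost surely avoid them.

## 2 SQMC at high frequency

### 2.1 The model

Let $d\ge2$ and $\Delta=1/T$. The signal is the Euler scheme
$$\Gamma(x,v)=x+\Delta b(x)+\sqrt\Delta\,\Phi^{-1}(v)\pmod 1,$$
where $\Phi^{-1}$ is the Gaussian quantile function, applied component-wise. Put $A_t=\sum_{s\le t}\log G_s$, and fix $L\ge1$.

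**Assumption A.** We have $T\ge2L$, and $m_0$ has a density with values in $[1/L,L]$. The drift $b$ is $C^1$, each $A_t$ is $C^2$, and $|b|$, $|\nabla b|$, $|\nabla A_t|$, $|\nabla^2A_t|$ are at most $L$.

Only the partial sums $A_t$ are constrained. This allows $\log G_t$ to be of order $\sqrt\Delta$ at every step.

### 2.2 The point sets

**Assumption B.** The point sets of different steps are independent. In each of them, every $v^k$ is uniform. For bounded measurable $f,f_1,\dots,f_N$:

1. At time $0$, $\operatorname{Var}\sum_kf(v_0^k)\le LN\operatorname{Var}f(v_0^1)$.
2. In Step (b), the $u^k$ are independent and uniform on $[(k-1)/N,k/N)$, they are independent of $v^{1:N}$, and $\operatorname{Var}\sum_kf_k(v^k)\le L\sum_k\operatorname{Var}f_k(v^k)$.

This holds for the point sets used by Gerber and Chopin (2015), namely $N=2^m$ Sobol' points with nested uniform scrambling. Their first coordinates have distinct $m$-digit prefixes, so the later digits are scrambled independently, and the other coordinates are scrambled separately. Moreover, a scrambled $(q,m,s)$-net in base 2 has at most $2^q3^s$ times the Monte Carlo variance, for every square integrable function (Owen, 1998, Theorem 1). Apply this to the function equal to $f_k(v)-\int f_k$ when $u$ is in the $k$th stratum.

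Assumption B also holds when the $v^k$ are independent. Our results therefore cover the ordinary particle filter with Hilbert-ordered stratified resampling.

### 2.3 The resampling intensity

Define
$$\delta_t=\operatorname{osc}\log G_t,\qquad \varepsilon_t=\frac{\min(1,N\delta_t)}{N^2},\qquad \varepsilon=\sum_{t<T}\varepsilon_t,\qquad \ell=\varepsilon^{1/(2d-2)}.$$
Note that $\varepsilon\le T/N^2$. The lower bounds require the weights to vary.

**Assumption C.** For some $\theta\in(0,\sqrt\Delta]$, we have $\sum_{t<T}\delta_t\le L\theta T$, and at least $T/L$ of the times $t<T$ satisfy $\delta_t\ge\theta$ and $|\nabla\log G_t|\le L\theta$. We call these times *informative*.

Under Assumption C,
$$\varepsilon\asymp TN^{-2}\min(1,N\theta).\tag{1}$$

## 3 Convergence study

Assumptions A and B are in force from now on. We study
$$\mathcal E(\varphi)=\max_{t\le T}\mathbb E\big|\widehat{\mathbb Q}_t^N(\varphi)-\mathbb Q_t(\varphi)\big|^2.$$
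The target $\mathbb Q_t$ is the filter of the discretised model, so $\mathcal E$ contains no discretisation bias. The main results are in Sections 3.3 to 3.5. The first two subsections isolate the ideas behind them.

### 3.1 Preliminary results: the exchange measure

Let $\mathcal F_t$ be generated by the point sets used up to the creation of $x_t^{1:N}$. Given $\mathcal F_t$, the ancestors $\tilde x_t^k$ are independent, with laws $\pi_t^k$ say. Put
$$\mu_t=N^{-2}\sum_k\pi_t^k\otimes\pi_t^k.$$
This measure records the pairs of positions between which resampling may exchange mass.

Let $\tau$ be the first $t\le T$ at which $|\mathbb E[Z_T^N\mid\mathcal F_t]-Z_T|>Z_T/2$, with $\tau=\infty$ if there is none. Set
$$\Omega=\{\tau=\infty\},\qquad \mu=\mathbb E\sum_{t<\tau\wedge T}\mu_t.$$

The first lemma holds for every configuration of particles. It adapts the argument of Li et al. (2022) to nearly equal weights.

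**Lemma 1.** For every dyadic cube $B$, $\mu_t(B\times B^c)\le C\varepsilon_t$. Moreover, $\int|x-y|^d\,d\mu_t\le C\varepsilon_t$.

This gives $\mu\{|x-y|>r\}\le C\varepsilon r^{-d}$. The next lemma uses the dynamics, and is stronger when $r<\ell$.

**Lemma 2.** For every dyadic cube $B$, and every $r>0$ not exceeding its side,
$$\mu\{x\in B,\ |x-y|>r\}\le C\sqrt\varepsilon\,\lambda(B)/r.\tag{2}$$
For all $s<T$ and $r>0$, almost surely,
$$\mathbb E\Big[\sum_{s\le t<\tau\wedge T}\mu_t\{|x-y|>r\}\ \Big|\ \mathcal F_s\Big]\le C\sqrt\varepsilon/r.\tag{3}$$

Both lemmas are proved in Section A.2.

### 3.2 Preliminary results: Hilbert curve and increasing chains

We use three properties of the Hilbert curve (see Gerber and Chopin, 2015, Section 2.3, and He and Owen, 2016):

- every dyadic cube is an interval for $\preceq$;
- consecutive dyadic cubes of the same size share a facet;
- $|x-y|^d\le C|h(x)-h(y)|$.

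Under (2), every dyadic scale may contribute equally to $\int|x-y|\,d\mu$. Measuring the sorted particles by Euclidean length would therefore lose a logarithm. The following deterministic lemma removes this loss. It exploits the fact that the curve keeps turning back on itself.

**Lemma 3.** Let $\mu$ be any measure on $\mathcal X^2$ such that $\mu\{x\in B,|x-y|>r\}\le a\lambda(B)/r$, for all dyadic cubes $B$ and all $r>0$ not exceeding the side of $B$. For every $\rho\in(0,1]$ there is a function $D\ge0$ with $\int D\,d\mu\le Ca/\rho$, such that
$$\sum_{i<n}D(x^i,x^{i+1})\ge1\quad\text{whenever }x^1\preceq\dots\preceq x^n\text{ and }|x^n-x^1|\ge\rho.$$

The proof is in Section A.3. In the language of Fuglede (1957), $D$ is a discrete admissible function for the family of increasing chains.

### 3.3 Stochastic bounds

**Theorem 4.** For all $N$ and $T$, and every Lipschitz function $\varphi$,
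$$\mathcal E(\varphi)\le C\|\varphi\|^2\big(N^{-1}+\varepsilon^{d/(2d-2)}\big).$$
The quantities $\mathbb P(\Omega^c)$ and $\max_t\mathbb E\min(1,|Z_t^N/Z_t-1|^2)$ are also at most $C(N^{-1}+\varepsilon^{d/(2d-2)})$.

The proof is in Section A.4.

### 3.4 Geometry of the particle cloud

We describe the cloud by its correlation integral (Grassberger and Procaccia, 1983), averaged over time:
$$R_t(r)=N^{-2}\#\{(n,n'):|x_t^n-x_t^{n'}|\le r\},\qquad \bar R(r)=\mathbb E\Big[1_\Omega\,\Delta\sum_{t<T}R_t(r)\Big].$$

**Theorem 5.** Let Assumption C hold. There are $c_*,C_*>0$, depending only on $d$ and $L$, such that, if
$$C_*/N\le\varepsilon^{d/(2d-2)}\le c_*,\tag{4}$$
then
$$\bar R(r)\asymp r^d+\sqrt\varepsilon\,r+N^{-1}\qquad\text{for all }r\in(0,1].$$

The proof is in Section A.5.

For an independent sample from $\mathbb Q_t$, only the first and last terms would be present. The middle term dominates when $1/(N\sqrt\varepsilon)<r<\ell$. On this range, the mean number of particles within distance $r$ of a particle grows linearly in $r$. This is the sense in which the cloud is one-dimensional; we do not claim that it lies near smooth curves.

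### 3.5 The exact rate

Let $\varphi_\star(x)=(e^{2\pi ix_1},\dots,e^{2\pi ix_d})$. On the torus, $\mathbb Q_t(\varphi_\star)$ plays the role of the filtering mean.

**Theorem 6.** Let Assumption C and (4) hold, with $c_*$ small enough and $C_*$ large enough. Then
$$\mathcal E(\varphi_\star)\asymp\varepsilon^{d/(2d-2)}.$$

The proof is in Section A.6.

The loss relative to the Monte Carlo rate is thus $N\ell^d$. This is also the ratio of the two ends of the range of scales on which the cloud is one-dimensional.

## 4 Examples

Here $b$, $m_0$ and a continuous-time data record on $[0,1]$ are fixed, and constants may depend on them.

### 4.1 Example 1: Spike counts

Finitely many neurons fire with positive $C^2$ intensities $\Lambda_i(x)$, whose sum $\Lambda$ is not constant. If $y_{ti}$ is the count of neuron $i$ in bin $t$, then, up to a constant,
$$\log G_t=\sum_iy_{ti}\log\Lambda_i-\Delta\Lambda.$$
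The record contains finitely many spikes. Hence, for large $T$, Assumption A holds, and Assumption C holds with $\theta=\Delta\min(1,\operatorname{osc}\Lambda)$, the empty bins being informative. By (1), $\varepsilon\asymp\min(T,N)/N^2$.

**Corollary 7.** For $d\ge3$, $N$ large and $T\ge CN^{2/d}$,
$$\mathcal E(\varphi_\star)\asymp\big(\min(T,N)/N^2\big)^{d/(2d-2)}.$$
For $d=2$, $\mathcal E(\varphi_\star)\le C/N$ uniformly in large $T$.

When $T\ge N$, the error is of order $N^{-3/4}$ for $d=3$ and $N^{-2/3}$ for $d=4$. The cloud is then one-dimensional between the scales $N^{-1/2}$ and $N^{-1/(2d-2)}$.

### 4.2 Example 2: Observations in white noise

Suppose that we observe $dY=g(X)\,ds+dB$, where $B$ is an independent Brownian motion and $g$ is $C^2$ and not constant. With $y_t=Y_{t\Delta}-Y_{(t-1)\Delta}$,
$$\log G_t=y_tg-\Delta g^2/2,\qquad A_t=Y_{t\Delta}\,g-t\Delta g^2/2.$$
Assumption A holds because $Y$ is bounded.

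The law of $Y$ is equivalent to Wiener measure. By Chernoff's bound and the Borel–Cantelli lemma, almost every record has two properties for all large $T$: $\sum_t|y_t|\le\sqrt T$, and $\sqrt\Delta\le|y_t|\le2\sqrt\Delta$ for at least $T/5$ of the times $t<T$. Assumption C follows, with $\theta=\sqrt\Delta\min(1,\operatorname{osc}g/2)$.

**Corollary 8.** For $d\ge2$, almost every record, and $CN^{2/d}\le T\le cN^2$,
$$\mathcal E(\varphi_\star)\asymp(T/N^2)^{d/(2d-2)}.$$

The sum of the one-step bounds ceases to be informative at $T=N^{1+2/d}$. In fact SQMC remains consistent for all $T=o(N^2)$, and its error is of constant order when $T$ is a small fixed multiple of $N^2$.

### 4.3 Comparison with Monte Carlo

The slow rates come from the algorithm. Under Assumption A, importance sampling with $N$ independent trajectories has error $O(N^{-1})$, uniformly in $T$.

In Example 1, the same is true of a filter that resamples at every step by killing (Chopin et al., 2022, Definition 3). In that scheme, particle $n$ is kept with probability $W_t^n/\max_iW_t^i$, and is otherwise redrawn from $\widehat{\mathbb Q}_t^N$. Both facts are checked at the end of Section A.4.

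## 5 Conclusion and future work

At high frequency, the single number $\varepsilon$ governs both the shape of the SQMC cloud and its error. It depends only on $N$ and the weight functions, so it can be evaluated before running the algorithm. When $N\varepsilon^{d/(2d-2)}$ is large, one should resample less often, or use another scheme.

Several questions remain open. Theorem 6 concerns the vector $\varphi_\star$ at the worst time. A lower bound for every non-constant test function, or for the likelihood, would require control of the directions of the exchanges. We have also assumed a compact state space and non-degenerate noise, which excludes the neural decoding model of Gerber and Chopin (2015) itself. Finally, randomly shifted lattices lead to systematic resampling, and do not satisfy Assumption B.

## A Proofs

### A.1 Preliminary calculations

#### A.1.1 Removing the weights

Multiplying $G_t$ by a constant changes none of our statements, so we take $A_t(0)=0$. Then $|A_t|\le C$, $G_t\asymp1$ and $NW_t^n\asymp1$.

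We use a discrete form of the transformation of Clark (1978). Put
$$\nu_t(f)=Z_t\mathbb Q_t(e^{-A_t}f),\quad \nu_t^N(f)=Z_t^N\widehat{\mathbb Q}_t^N(e^{-A_t}f),\quad \tilde\nu_t^N(f)=\frac{Z_t^N}N\sum_k(e^{-A_t}f)(\tilde x_t^k).$$
With $\xi$ a standard Gaussian vector, define
$$K_tf(x)=\mathbb E[w\,f(x+\zeta)],\qquad \zeta=\Delta b(x)+\sqrt\Delta\,\xi,\qquad w=e^{A_{t-1}(x)-A_{t-1}(x+\zeta)}.$$
Let $\tilde{\mathcal F}_t$ be generated by $\mathcal F_t$ and the next $u^{1:N}$. Since $\nu_{t+1}^N(f)=Z_t^NN^{-1}\sum_k(e^{-A_t}f)(x_{t+1}^k)$, we have
$$\nu_{t+1}=\nu_tK_{t+1},\qquad \mathbb E[\tilde\nu_t^N\mid\mathcal F_t]=\nu_t^N,\qquad \mathbb E[\nu_{t+1}^N\mid\tilde{\mathcal F}_t]=\tilde\nu_t^NK_{t+1}.\tag{5}$$
In particular, $\mathbb E\nu_t^N=\nu_t$.

Write $K_{s,t}=K_{s+1}\cdots K_t$ and $e_k(x)=e^{2\pi ik\cdot x}$. For a dyadic cube $B$ of side $r\le1/4$, let $B^*$ be the concentric cube of side $3r$. Fix a smooth $f_B$ with $1_B\le f_B\le1_{B^*}$, $|\nabla f_B|\le C/r$ and $|\nabla^2f_B|\le C/r^2$.

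**Lemma 9.**

1. We have $K_{s,t}1\asymp1$ and $Z_t\asymp1$. The densities of $\nu_t$ and $\mathbb Q_t$ lie in $[c,C]$.
2. We have $\|K_{s,t}f\|\le C\|f\|$. If $f$ is $C^2$, then $\|K_{s,t}f-f\|\le C\sqrt{(t-s)\Delta}\,(\|f\|+\|\nabla^2f\|_\infty)$.
3. If $0<|k|^2\le dT$, then $\Delta\sum_{t=s}^T\|K_{s,t}e_k\|^2\le C$ and $\Delta\sum_{t=s}^T\|K_{s,t}e_k\|_\infty^2\le C|k|^{-2}$.
4. We have $|K_tf_B-f_B|\le C\Delta r^{-2}\chi_B$, where $\chi_B\ge f_B$, $\lambda(\chi_B)\le Cr^d$, and $\sum_B\chi_B\le C$, the sum being over the cubes of side $r$.

*Proof.* Taylor's formula gives $w\asymp1$, $|w-1|\le C|\zeta|$, $|\nabla_xw|\le C(|\zeta|+\Delta)$, $\mathbb Ew=e^{O(\Delta)}$ and $\mathbb E[w\zeta]=O(\Delta)$. Let $Pf(x)=\mathbb Ef(x+\sqrt\Delta\,\xi)$.

(1) We have $K_t1=e^{O(\Delta)}$. The map $x\mapsto x+\Delta b(x)$ is a diffeomorphism with Jacobian $e^{O(\Delta)}$, and $P$ is self-adjoint. So, for $f\ge0$ and $A=A_{t-1}$,
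$$\lambda(K_tf)=e^{O(\Delta)}\lambda\big(e^AP(e^{-A}f)\big)=e^{O(\Delta)}\lambda\big(fe^{-A}Pe^A\big)=e^{O(\Delta)}\lambda(f).$$
Iterate these two estimates at most $T$ times.

(2) Write
$$(K_t-P)f(x)=Pf(x+\Delta b(x))-Pf(x)+\mathbb E[(w-1)f(x+\zeta)].$$
The bounds on $w$, together with $|\nabla^2Pf|\le C\Delta^{-1/2}\operatorname{Lip}(f)$, give
$$\|(K_t-P)f\|_\infty\le C\Delta\|f\|,\qquad \|(K_t-P)f\|\le C\sqrt\Delta\,\|f\|.\tag{6}$$
For $1\le j\le T$ we have $\|P^jf\|\le C(j\Delta)^{-1/2}\|f\|_\infty$. Hence $\|P^{j-1}(K_t-P)f\|\le\kappa_j\|f\|$, with $\kappa_j=C\sqrt{\Delta/j}$. Now use
$$K_{s,t}=P^{t-s}+\sum_{j=1}^{t-s}P^{j-1}(K_{s+j}-P)K_{s+j,t}.\tag{7}$$
It yields $\|K_{s,t}f\|\le z_{t-s}$, where $z_i=a_i+\sum_{j=1}^i\kappa_jz_{i-j}$ and $a_i=\|P^if\|$.

Choose a constant $\beta$ such that $\sum_j\kappa_je^{-\beta j\Delta}\le1/2$. Multiplying the recursion by $e^{-\beta i\Delta}$ and using Young's inequality, we get, for sequences indexed by $0,\dots,T$,
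$$\|z\|_{p}\le2e^\beta\|a\|_{p},\qquad p=1,2,\infty.$$
The case $p=\infty$ gives the first claim. The second follows from (7), from $\sum_{j\le i}\kappa_j\le C\sqrt{i\Delta}$, and from the same bound for $P^if-f$.

(3) For $f=e_k$ we have $a_i=(1+2\pi|k|)e^{-2\pi^2|k|^2i\Delta}$. Therefore $\Delta\sum z_i^2\le C$ and $\Delta\sum z_i\le C/|k|$. The former is the first claim. The latter, with (6) and (7), gives
$$\|K_{s,t}e_k\|_\infty\le e^{-2\pi^2|k|^2(t-s)\Delta}+C/|k|,$$
which implies the second.

(4) A second-order Taylor expansion of $f_B$ gives the bound, with
$$\chi_B(x)=1_{B^*}(x)+\mathbb E\Big[(1+|\xi|^2)\int_0^11_{B^*}(x+a\zeta)\,da\Big].$$
The cubes $B^*$ have bounded overlap. For fixed $a$ and $\xi$, the map $x\mapsto x+a\zeta$ is a diffeomorphism with Jacobian at least $2^{-d}$. The stated properties follow. ∎

#### A.1.2 The error martingale

We follow the usual decomposition into local errors (Del Moral, 2004). Fix $t$ and $f$, and put $f_s=K_{s,t}f$. By (5), $M_s=\nu_s^N(f_s)$ is a martingale with mean $\nu_t(f)$.

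Taking $t=T$ and $f=e^{A_T}$ shows that $\mathbb E[Z_T^N\mid\mathcal F_s]\asymp Z_s^N$. Thus $Z_s^N\asymp1$ for $s<\tau$, and each particle then has $\nu_s^N$-mass of order $1/N$. Also $Z_\tau^N\le C$ when $\tau\le T$, because $G_\tau\le C$.

For general $t$ and $f$, the increment $M_{s+1}-M_s$ is the sum of two orthogonal terms. On $\{s<\tau\}$, the *resampling term* $(\tilde\nu_s^N-\nu_s^N)(f_s)$ has conditional variance
$$\frac{(Z_s^N)^2}2\int\big|(e^{-A_s}f_s)(x)-(e^{-A_s}f_s)(y)\big|^2\,d\mu_s.\tag{8}$$
The *mutation term* $\nu_{s+1}^N(f_{s+1})-\tilde\nu_s^N(f_s)$ has conditional variance at most $C\Delta\|f_{s+1}\|^2/N$, by Assumption B. Consequently,
$$\begin{aligned}\mathbb E|M_{t\wedge\tau}-\nu_t(f)|^2\le{}&\frac CN\Big(\|f_0\|_\infty^2+\Delta\sum_{s=1}^t\|f_s\|^2\Big)\\&+C\,\mathbb E\sum_{s<t\wedge\tau}\int\min\big(\|f_s\|_\infty^2,\|f_s\|^2|x-y|^2\big)\,d\mu_s.\end{aligned}\tag{9}$$

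### A.2 The exchange measure: Lemmas 1 and 2

#### A.2.1 Proof of Lemma 1

Since $|NW_t^n-1|\le C\delta_t$, every $F_t^n$ is within $CN^2\varepsilon_t$ of an integer.

A block of consecutive ranks corresponds to an interval $(F_t^n,F_t^{n'}]$. The probability $p_k$ that the $k$th ancestor belongs to the block is the length of the intersection of this interval with $(k-1,k]$. Rounding both ends to the nearest integer turns $p_k$ into some $p_k'\in\{0,1\}$, and
$$\sum_kp_k(1-p_k)\le\sum_k|p_k-p_k'|\le CN^2\varepsilon_t.\tag{10}$$
The particles in a dyadic cube form such a block. This proves the first claim.

Each $\pi_t^k$ is carried by at most $C$ consecutive ranks. For two draws $x,y$ from $\pi_t^k$, we thus have $|x-y|^d\le C\sum_n|x_t^{n+1}-x_t^n|^d$, where the sum is over those $n$ for which exactly one draw has rank at most $n$. Applying (10) to the blocks $\{1,\dots,n\}$ gives
$$\int|x-y|^d\,d\mu_t\le C\varepsilon_t\sum_n\big(h(x_t^{n+1})-h(x_t^n)\big)\le C\varepsilon_t.\qquad∎$$

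#### A.2.2 Proof of Lemma 2

By Lemma 1 we may assume that $\varepsilon>0$. Fix a dyadic cube $B$ of side $r\le1/4$. Put $q_t=\mu_t(B\times(B^*)^c)$ and $m=\sqrt\varepsilon\,r$.

We use a Laplace functional, as in the theory of superprocesses (Etheridge, 2000):
$$\Psi(\nu)=m\big(1-e^{-\nu(f_B)/m}\big).$$
Resampling lowers $\Psi$ on average, and mutation can raise it only slowly. All one-step estimates below are on $\{t<\tau\}$.

Suppose first that $m\ge1/N$. Write $\tilde\nu_t^N(f_B)/m=\sum_kY_k$, with one term per ancestor. Given $\mathcal F_t$, the $Y_k$ are independent and lie in $[0,C]$, and their means add up to $\bar y=\nu_t^N(f_B)/m$.

We have $Y_k\ge c/(Nm)$ if $\tilde x_t^k\in B$, and $Y_k=0$ if $\tilde x_t^k\notin B^*$. Hence $\sum_k\operatorname{Var}(Y_k\mid\mathcal F_t)\ge cq_t/m^2$. Since $e^{-a}\ge1-a+ca^2$ for $|a|\le C$,
$$\mathbb E\big[e^{-\sum Y_k}\mid\mathcal F_t\big]\ge e^{-\bar y}\prod_k\big(1+c\operatorname{Var}(Y_k\mid\mathcal F_t)\big)\ge e^{-\bar y}(1+cq_t/m^2).$$
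Thus, for a fixed constant $C_1$,
$$e^{-\bar y}q_t\le C_1m\,\mathbb E[\Psi(\nu_t^N)-\Psi(\tilde\nu_t^N)\mid\mathcal F_t].$$
By Lemma 1, $(1-e^{-\bar y})q_t\le C\varepsilon_t\bar y$.

As a function of $\nu(f_B)$, $\Psi$ is concave and 1-Lipschitz. Jensen's inequality, (5) and Lemma 9(4) therefore give
$$\mathbb E[\Psi(\nu_{t+1}^N)\mid\tilde{\mathcal F}_t]\le\Psi(\tilde\nu_t^N)+C\Delta r^{-2}\tilde\nu_t^N(\chi_B).$$
Combining the last three bounds,
$$q_t\le C_1m\,\mathbb E[\Psi(\nu_t^N)-\Psi(\nu_{t+1}^N)\mid\mathcal F_t]+C\Big(\frac{m\Delta}{r^2}+\frac{\varepsilon_t}m\Big)\nu_t^N(\chi_B).$$

If instead $m<1/N$, this inequality holds without its first term. Indeed, $q_t=0$ when $B$ is empty, and otherwise $q_t\le C\varepsilon_t\le C\varepsilon_tN\nu_t^N(f_B)$.

In both cases we sum over $t$. Since $0\le\Psi(\nu)\le\nu(\chi_B)$, we obtain on $\{s<\tau\}$
$$\mathbb E\Big[\sum_{s\le t<\tau\wedge T}q_t\,\Big|\,\mathcal F_s\Big]\le\frac{C\sqrt\varepsilon}r\,\mathbb E\Big[\nu_s^N(\chi_B)+\sum_{s\le t<\tau\wedge T}\Big(\Delta+\frac{\varepsilon_t}\varepsilon\Big)\nu_t^N(\chi_B)\,\Big|\,\mathcal F_s\Big].\tag{11}$$
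The coefficients $\Delta+\varepsilon_t/\varepsilon$ add up to at most 2. Also, $x\in B$ and $|x-y|>3\sqrt d\,r$ imply $y\notin B^*$.

Take $s=0$ in (11), and use $\mathbb E\nu_t^N(\chi_B)=\nu_t(\chi_B)\le Cr^d$. This gives
$$\mu\{x\in B,\ |x-y|>3\sqrt d\,r\}\le C\sqrt\varepsilon\,r^{d-1},$$
and (2) follows by subdividing the given cube into cubes of a suitable side. To obtain (3), sum (11) over all $B$ of side $r$, and use $\sum_B\nu_t^N(\chi_B)\le C$ for $t<\tau$. ∎

### A.3 Increasing chains: proof of Lemma 3

We modify a smooth function, scale by scale, until its gradient is concentrated on facets across which increasing chains can only make it decrease. Successive corrections of a gradient by small perturbations appear in, e.g., Alberti (1991). Below, $\nabla$ denotes the gradient away from the dyadic facets.

*Step 1: the curve moves in every direction.* Let $B$ be a dyadic cube of side $r$, and let $e$ be one of the $2d$ signed coordinate vectors. We claim that $B$ contains consecutive dyadic cubes $S\prec S'$ of side $r/4$ with $S'=S+re/4$.

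Since $d\ge2$, two children of $B$ lie at the same height in direction $e$. Each contains grandchildren at the same two heights, and the curve finishes one child before it enters the other. The curve therefore visits the lower height and, later, the upper one. As consecutive cubes share a facet, one of its steps is $re/4$.

*Step 2: one correction.* Fix a smooth radial $\omega\ge0$, supported in the ball of radius $1/16$, with $\omega(0)>0$ and $|\nabla\omega|\le1$. Let $z$ be the centre of the facet common to $S$ and $S'$, and put
$$\psi_{B,e}(x)=r\,\omega\big((x-z)/r\big)\,(1_S-1_{S'})(x).$$
Then $|\psi_{B,e}|\le r$, $|\nabla\psi_{B,e}|\le1$ and $|\nabla^2\psi_{B,e}|\le C/r$. The divergence theorem, applied on $S$ and on $S'$, gives $\int\nabla\psi_{B,e}=c_0r^de$ for a constant $c_0\in(0,1]$.

Given a vector $p$, choose $e$ with $p\cdot e\le-|p|/\sqrt d$. Put $\eta=c_0/\sqrt d$ and $\gamma=\eta^2/2$. For $p\neq0$ we have $|p+v|\le|p|+p\cdot v/|p|+|v|^2/(2|p|)$, and therefore
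$$\int_B\big|p+\eta|p|\nabla\psi_{B,e}\big|\le(1-\gamma)|p|r^d.\tag{12}$$
This is trivially true for $p=0$ as well.

*Step 3: iteration.* Let $u_0$ be one of the $4d$ functions $\pm\cos2\pi x_j$, $\pm\sin2\pi x_j$. Let $r_0\le1/4$ be a power of $1/2$, and put $r_n=2^{-\kappa n}r_0$, where $\kappa\ge5$ is a large fixed integer. Define
$$u_{n+1}=u_n+\eta\sum_B|p_B|\psi_{B,e_B}.$$
Here $B$ ranges over the dyadic cubes of side $r_n$, $p_B$ is the mean of $\nabla u_n$ on $B$, and $e_B$ is chosen for $p_B$ as in Step 2. Each $u_n$ is $C^2$ inside each of these cubes.

Put $I_n=\int|\nabla u_n|$ and $H_n=\sum_Br_n^{d+1}\sup_B|\nabla^2u_n|$. By (12),
$$I_{n+1}\le(1-\gamma)I_n+\sqrt d\,H_n,\qquad H_{n+1}\le2^{-\kappa}(H_n+CI_n).$$
For $\kappa$ large, $I_n+4\sqrt d\,H_n$ is therefore multiplied by at most $1-\gamma/2$ at each step. With $\alpha_B=\sup_B|\nabla u_n|$, it follows that
$$\sum_B\alpha_Br_n^d\le I_n+\sqrt d\,H_n\le C(1-\gamma/2)^n.\tag{13}$$
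On each cube, the supremum of the gradient at most doubles at each step. So $u_n$ converges to a function $u$, and $|u-u_n|\le2r_n\alpha_B$ on $B$. In particular, $|u-u_0|\le Cr_0$.

*Step 4: the jumps have the right sign.* Let $x\preceq y$ and $|x-y|\le r_n$, and let $B$ be the cube of side $r_n$ containing $x$. The segment from $x$ to $y$ lies in $B^*$.

Along this segment, a correction of generation $n'<n$ can jump only at a point of the facet between its cubes $S$ and $S'$, within $r_{n'}/16$ of the centre. As $r_n\le r_{n'}/32$, one endpoint then lies in $S$ and the other in $S'$. Since $x\preceq y$, it is $x$ that lies in $S$, and the jump is non-positive. Hence
$$u(y)-u(x)\le5r_n\max_{B'\subset B^*}\alpha_{B'},\tag{14}$$
where the maximum is over cubes of side $r_n$.

*Step 5: conclusion.* Summing over the $4d$ limit functions $u$, define
$$D(x,y)=1\{|x-y|>r_0\}+\rho^{-1}1\{x\preceq y,\ |x-y|\le r_0\}\sum_u\big(u(y)-u(x)\big)_+.$$
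Take a chain as in the lemma. If one of its steps exceeds $r_0$, there is nothing to prove. Otherwise we use $|\varphi_\star(x)-\varphi_\star(y)|\ge4|x-y|$, which gives
$$\sum_iD(x^i,x^{i+1})\ge\rho^{-1}\sum_u\big(u(x^n)-u(x^1)\big)_+\ge4-Cr_0/\rho.$$
This is at least 1 for a suitable $r_0\asymp\rho$.

The first term of $D$ has integral at most $a/r_0$. By (13) and (14), the pairs with $r_{n+1}<|x-y|\le r_n$ contribute at most
$$C\rho^{-1}\sum_Br_n\alpha_B\,\frac{a\,r_n^d}{r_{n+1}}\le Ca\rho^{-1}(1-\gamma/2)^n.$$
Summing over $n$ completes the proof. ∎

### A.4 Stochastic bounds: proof of Theorem 4

Put
$$\sigma_t=\int|x-y|^2d\mu_t,\qquad\sigma=\int|x-y|^2d\mu.$$
For $\varepsilon>0$ we have $|x-y|^2\le\min(|x-y|,\ell)^2+\ell^{2-d}|x-y|^d$. We bound the first term by integrating (3) against $2r\,dr$ on $(0,\ell)$, and the second by Lemma 1:
$$\mathbb E\Big[\sum_{s\le t<\tau\wedge T}\sigma_t\,\Big|\,\mathcal F_s\Big]\le C\big(\sqrt\varepsilon\,\ell+\varepsilon\ell^{2-d}\big)\le C\ell^d.\tag{15}$$
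If $\varepsilon=0$, the left-hand side vanishes by Lemma 1. In all cases $\sigma\le C\ell^d$.

By (9) and Lemma 9(2),
$$\mathbb E|M_{t\wedge\tau}-\nu_t(f)|^2\le C\|f\|^2(N^{-1}+\sigma).\tag{16}$$
Take $t=T$ and $f=e^{A_T}$. Chebyshev's inequality then gives $\mathbb P(\Omega^c)\le C(N^{-1}+\sigma)$.

Next take $f=e^{A_t}(\varphi-\mathbb Q_t(\varphi))$, so that $\nu_t(f)=0$. On $\Omega$ the filtering error is $M_t/Z_t^N$, with $Z_t^N\ge c$. Off $\Omega$ it is at most $2\|\varphi\|_\infty$. This gives the bound on $\mathcal E(\varphi)$. The choice $f=e^{A_t}$ gives the bound for $Z_t^N$. ∎

We can now check the claims of Section 4.3. A trajectory has importance weight $e^{A_t(x_t)}\prod_{s\le t}w_s$, where $w_s$ is the factor $w$ in the definition of $K_s$. Each $w_s^2$ has conditional mean $e^{O(\Delta)}$, so the weight has second moment at most $C$, while its mean is $Z_t\ge c$. For $\|\varphi\|_\infty\le1$, the mean square error of importance sampling is at most $4/N$ times the ratio of this second moment to $Z_t^2$ (Agapiou et al., 2017, Theorem 2.1).

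Under killing, the ancestors are conditionally independent and (5) holds, so (16) applies. Each particle is replaced with probability at most $\delta_t$. Hence $\sigma\le CN^{-1}\sum_t\delta_t$, which is $O(N^{-1})$ in Example 1.

### A.5 Geometry of the cloud: proof of Theorem 5

Condition (4) implies that $N$ is large and that $T\ge N^2\varepsilon\ge N^{2/d}$. In particular, $\theta\le N^{-1/d}$ is small.

#### A.5.1 Upper bound

We prove the stronger estimate
$$\bar R(r)\le C\big(r^d+N^{-1}+\min(\sigma,\sqrt\varepsilon\,r)\big).\tag{17}$$
It is trivial for $r>1/2$. Let $\sqrt\Delta\le r\le1/2$, and put $J=\lfloor1/(2r)\rfloor$.

For $0<|k|_\infty<J$, apply (9) to $e_k$ and average over $t$. Lemma 9(3), followed by (2), gives
$$\begin{aligned}\Delta\sum_{t<T}\mathbb E\big[1_\Omega|\nu_t^N(e_k)-\nu_t(e_k)|^2\big]&\le\frac CN+C\int\min(|k|^{-2},|x-y|^2)\,d\mu\\&\le C\big(N^{-1}+\min(\sigma,\sqrt\varepsilon/|k|)\big).\end{aligned}$$
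For $k=0$, the left-hand side is at most $C$.

The product Fejér kernel of order $J$ is non-negative, and is at least $cJ^d$ on $\{|x|\le r\}$. Its Fourier coefficients lie in $[0,1]$, and vanish unless $|k|_\infty<J$. Integrating it against $\nu_t^N\otimes\nu_t^N$ shows that, on $\Omega$,
$$R_t(r)\le CJ^{-d}\sum_{|k|_\infty<J}|\nu_t^N(e_k)|^2.$$
By Parseval's identity and Lemma 9(1), $\sum_k|\nu_t(e_k)|^2\le C$. Since $d\ge2$, we also have $\sum_{0<|k|_\infty<J}|k|^{-1}\le CJ^{d-1}$. This proves (17) for $r\ge\sqrt\Delta$.

For smaller $r$, we have $\bar R(r)\le\bar R(\sqrt\Delta)\le C/N$, because $\Delta^{d/2}$ and $\sqrt{\varepsilon\Delta}$ are at most $1/N$.

#### A.5.2 Lower bound

The diagonal pairs give $R_t(r)\ge1/N$. The Cauchy–Schwarz inequality, over a partition into $Cr^{-d}$ cubes of diameter at most $r$, gives $R_t(r)\ge cr^d$. As $\mathbb P(\Omega)\ge1/2$, it remains to prove
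$$\bar R(r)\ge c\sqrt\varepsilon\,r.\tag{18}$$

*Step 1: a block with biased weights.* Partition $\mathcal X$ into dyadic cubes of a fixed side, with diameter at most $1/(4L)$. For an informative $t$, let $E_t$ be the event that $\Omega$ occurs and that each of these cubes contains at least $cN$ particles at time $t$. For the other times, let $E_t$ be empty.

Apply Theorem 4 to a Lipschitz bump supported in each cube, and use Lemma 9(1). This gives $\mathbb P(E_t)\ge1/2$ for informative $t$, so that $\Delta\sum_t\mathbb P(E_t)\ge c$.

We now work on $E_t$. At its maximum or at its minimum, $\log G_t$ differs from $\log(N^{-1}\sum_nG_t(x_t^n))$ by at least $\theta/2$. On the cube containing that point, $\log G_t$ varies by at most $\theta/4$. Let $I$ be the block of ranks of the particles in this cube, so that $\#I\ge cN$. On $I$, the sequence $F_t^n-n$ is monotone, with increments between $c\theta$ and $C\theta$ in absolute value.

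*Step 2: active ranks.* Put $a=\eta\min(1,N\theta)$, where $\eta$ is now a small constant. Call $n\in I$ *active* if $\operatorname{dist}(F_t^n,\mathbb Z)\ge a$.

On $I$, the sequence $F_t^n-n$ comes within $a$ of at most $CN\theta+3$ integers. It does so on one interval of at most $1+Ca/\theta$ ranks for each of them. The number of inactive ranks is therefore at most
$$(CN\theta+3)(1+Ca/\theta)\le CN(\theta+\eta)+3\le\#I/2.$$
So there are at least $cN$ active ranks. They form at most $C(1+N\theta)\le C\varepsilon^{-1/2}$ runs of consecutive integers, since $N\theta\le N\sqrt\Delta\le\varepsilon^{-1/2}$.

For an active $n$, let $\beta$ be the fractional part of $F_t^n$. The stratum containing $F_t^n$ selects rank $n$ with probability at least $c\beta$, and rank $n+1$ with probability at least $c(1-\beta)$. The product of these probabilities is at least $ca$. By (1), for every $D\ge0$,
$$\int D\,d\mu_t\ge c\,\varepsilon\Delta\sum_{n\text{ active}}D(x_t^n,x_t^{n+1}).\tag{19}$$

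*Step 3: covering the active particles.* Cut each run into pieces as follows. Read the particles in order, and start a new piece whenever a particle is farther than $r/2$ from the first particle of the current piece. Let $n_t$ be the total number of pieces. Each has diameter at most $r$, so $R_t(r)\ge c/n_t$ by Cauchy–Schwarz.

Let $D$ be given by Lemma 3 with $\rho=r/2$; the lemma applies because of (2). Every piece that is not the last of its run contributes at least 1 to the sum in (19). Therefore
$$\Delta\sum_t\mathbb E[1_{E_t}n_t]\le C\varepsilon^{-1/2}+C\varepsilon^{-1}\int D\,d\mu\le\frac C{\sqrt\varepsilon\,r}.$$
A last application of Cauchy–Schwarz gives
$$\bar R(r)\ge c\,\Delta\sum_t\mathbb E[1_{E_t}/n_t]\ge c\,\frac{\big(\Delta\sum_t\mathbb P(E_t)\big)^2}{\Delta\sum_t\mathbb E[1_{E_t}n_t]}\ge c\sqrt\varepsilon\,r.\qquad∎$$

### A.6 The exact rate: proof of Theorem 6

The upper bound is Theorem 4. The lower bound takes three steps.

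*Step 1: the resampling noise is large.* Compare (17) and (18) at $r=\eta\ell$. Since $\sqrt\varepsilon\,\ell=\ell^d$, we get
$$\sigma\ge(c\eta-\eta^d)\ell^d-N^{-1}.$$
Choosing $\eta$ small, and then $C_*$ large, gives $\sigma\ge c\ell^d$.

*Step 2: stopping is rare.* We show that
$$\mathbb P(\Omega^c)\le C(\ell^{2d}+N^{-1}).\tag{20}$$
Take $t=T$ and $f=e^{A_T}$ in Section A.1.2. Write $M_{T\wedge\tau}-Z_T=U+U'$, where $U=\sum_sX_s$ collects the resampling terms before $\tau$. Then $\mathbb E(U')^2\le C/N$.

On $\{s<\tau\}$ and given $\mathcal F_s$, $X_s$ is a sum of independent centred terms bounded by $C/N$, with total variance at most $C\sigma_s\le C/N$. Hence $\mathbb E[X_s^4\mid\mathcal F_s]\le C\sigma_s/N$.

Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12) bounds $\mathbb EU^4$ by a constant times $\mathbb E(\sum_s\mathbb E[X_s^2\mid\mathcal F_s])^2+\sum_s\mathbb EX_s^4$. By (15),
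$$\mathbb E\Big(\sum_{s<\tau\wedge T}\sigma_s\Big)^2\le2\,\mathbb E\sum_{s<\tau\wedge T}\sigma_s\,\mathbb E\Big[\sum_{s\le t<\tau\wedge T}\sigma_t\,\Big|\,\mathcal F_s\Big]\le C\ell^{2d}.$$
Thus $\mathbb EU^4\le C(\ell^{2d}+N^{-1})$. On $\Omega^c$, one of $|U|$ and $|U'|$ exceeds $Z_T/4$. Markov's inequality now gives (20).

*Step 3: the noise reaches the estimate.* Fix $t$, and put $z=\mathbb Q_t(\varphi_\star)$ and $f=e^{A_t}(\varphi_\star-z)$. We have $|\varphi_\star|=\sqrt d$ everywhere. We also have $|z|\le\sqrt d-c$, because $\mathbb Q_t\ge c\lambda$ and $\lambda(\varphi_\star)=0$.

The Minkowski functional of the ball $\{p:|p+z|\le\sqrt d\}$ is therefore $C$-Lipschitz. Its value at $(e^{-A_s}f)(x)$ is $e^{A_t(x)-A_s(x)}\asymp1$. Dividing by this value recovers $\varphi_\star(x)-z$ from $(e^{-A_s}f)(x)$ in a Lipschitz manner. Hence
$$|(e^{-A_s}f)(x)-(e^{-A_s}f)(y)|\ge c|\varphi_\star(x)-\varphi_\star(y)|\ge c|x-y|.$$
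By Lemma 9(2), the same bound holds for $e^{-A_s}f_s$, with a smaller $c$, whenever $0\le t-s\le\varrho T$. Here $\varrho>0$ is a constant.

A bounded number of windows $[t-\varrho T,t)$ cover $\{0,\dots,T-1\}$. So there is a $t$ whose window contributes at least $c\sigma$ to $\sigma=\sum_s\mathbb E[1_{s<\tau}\sigma_s]$. For this $t$, orthogonality and (8) give $\mathbb E|M_{t\wedge\tau}|^2\ge c\sigma$.

On $\Omega$ we have $|M_t|\le C|\widehat{\mathbb Q}_t^N(\varphi_\star)-z|$, and off $\Omega$ we have $|M_{t\wedge\tau}|\le C$. Steps 1 and 2 now yield
$$\mathcal E(\varphi_\star)\ge c\sigma-C\,\mathbb P(\Omega^c)\ge c\ell^d-C(\ell^{2d}+N^{-1}).$$
Under (4), with $c_*$ small and $C_*$ large, this is at least $c\ell^d/2$. ∎
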